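\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Tr}{Tree}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}\ }
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf CENTRAL LIMIT THEOREM IN THE CRITICAL H\"OLDER SPACE}\\[2mm]
{\bf OVER AN AHLFORS REGULAR SET:}\\[2mm]
{\bf UNIFORM RECTIFIABILITY AND THE POINCAR\'E INEQUALITY}\\[7mm]
{\sc Abstract.}
\end{center}

Let $(X,d)$ be a compact Ahlfors $Q$-regular metric space, and let $p\ge2$, $p>Q$. A random field with $\E|\xi(x)-\xi(y)|^p\le d^p(x,y)$ is H\"older continuous of every order below $1-Q/p$. We determine when all such fields reach the order $1-Q/p$ itself, with the scale invariant moment bound on every ball. This happens if and only if $X$ embeds isometrically in a compact $Q$-regular space with a $p$-Poincar\'e inequality.

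If $d$ is the natural $L_p$ distance of some field, for instance if $X\subset\R^n$, it happens if and only if $Q$ is an integer and $X$ is uniformly rectifiable.

The same conditions are necessary and sufficient for the Central Limit Theorem in the separable H\"older space of order $1-Q/p$ to hold for all centered fields with finite $p$-th moments whose increment constant is a $p$-integrable function of the point.

\section{Notation. H\"older spaces. The problem and its history.}

Let $(X,d)$ be a compact metric space of diameter $1$, with closed balls $B(x,r)$. We assume throughout that $X$ is {\it $Q$-regular}: it carries a Borel probability measure $m$ such that
\[
A^{-1}r^Q\le m(B(x,r))\le Ar^Q,\qquad x\in X,\ 0<r\le1. \tag{1.1}
\]
We also fix, for the whole article,
\[
p\ge2,\qquad p>Q>0,\qquad \beta=1-Q/p .
\]
The letters $C,c$ denote positive constants depending on $A,Q,p$ and on the constants in the current hypotheses. For $T\subset X$ put
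\[
[f]_T=\sup_{x\ne y\in T}\frac{|f(x)-f(y)|}{d^\beta(x,y)},\qquad [f]=[f]_X .
\]
The space $H^o(d^\beta)$ consists of the functions for which this quotient tends to $0$ uniformly as $d(x,y)\to0$. It is a separable Banach space with the norm $\sup|f|+[f]$. For a random variable we write $|\eta|_p=(\E|\eta|^p)^{1/p}$.

\head{Definition 1.1.} A real random field $\xi(x)$, $x\in X$, with finite $p$-th moments is {\it admissible} if for some Borel function $g:X\to[0,\infty]$ in $L_p(m)$
\[
|\xi(x)-\xi(z)|_p\le g(z)\,d(x,z)\qquad\text{for all }x\ne z. \tag{1.2}
\]
It is a {\it Kolmogorov field} if one can take $g\equiv1$. The distance $d$ is {\it natural} if $d(x,y)=|\xi_0(x)-\xi_0(y)|_p$ for some field $\xi_0$, that is, if $X$ is isometric to a subset of an $L_p$ space. Gaussian fields show that subsets of Hilbert space have natural distances.

\head{Definition 1.2.} A centered field $\xi$ satisfies the {\it Central Limit Theorem} (CLT) in $H^o(d^\beta)$ if $\xi\in H^o(d^\beta)$ a.s.\ and the sums $S_n=n^{-1/2}\sum_{i\le n}\xi_i$ of its independent copies converge in law in this space to a Gaussian element.

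\medskip
The method of majorizing measures bounds the increments of a Kolmogorov field by a random multiple of
\[
\tau_a(x,y)=\int_0^{d(x,y)}\big(m(B(x,r))^{-a/p}+m(B(y,r))^{-a/p}\big)\,dr\asymp d^{1-aQ/p}(x,y)\qquad(aQ<p).
\]
Ostrovsky and Sirota \cite{OS} call $a$ the {\it degree}. They use the Arnold--Imkeller inequality \cite{AI}, which has $a=2$. Their argument gives the CLT for natural distances in H\"older spaces whose modulus is of larger order than $d^{1-2Q/p}$. In their last section they point out that the sharp degree on a general metric space is unknown. We study this question for the modulus which a $p$-th moment condition guarantees.

Under (1.1) every degree $a>1$ works and no degree $a<1$ does (see (2.2) and Remark 3.1). It remains to decide the case $a=1$.

\head{Definition 1.3.} The space $X$ has {\it property} (K) if there is $K<\infty$ such that for all Kolmogorov fields
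\[
\E[\xi]^p_{B(x,r)}\le Kr^Q,\qquad x\in X,\ r>0. \tag{K}
\]
This is the estimate of degree one on each ball $B$, with the measure normalized to $m/m(B)$.

\medskip
{\bf Our goal is to describe the regular spaces with property (K), and to show that this property governs the CLT at the critical order $\beta$.}

\medskip
Theorem 3.1 shows that (K) is equivalent to the CLT in $H^o(d^\beta)$ for all centered admissible fields. Theorem 4.1 identifies (K), for natural distances, with uniform rectifiability. Theorem 4.2 shows that, for a natural distance, critical H\"older continuity of all Kolmogorov fields already forces rectifiability, with no uniformity assumed. Theorem 5.1 characterizes (K) for arbitrary distances through the Poincar\'e inequality. In particular the measures of balls do not decide the matter. The segment and the four-corner Cantor set both satisfy (1.1) with $Q=1$, and only the segment has (K).

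For Young functions of exponential growth, degree one is valid on every space, by Kwapie\'n and Rosi\'nski \cite{KR}. Bednorz \cite{Be} relaxed the growth condition and proved a converse, but for the function $|t|^p$ both statements lose an $\eps$ in the exponent $p$. Kr\"atschmer and Urusov \cite{KU} obtain all subcritical orders under a covering condition. On cubes, the use of embedding theorems for such questions goes back to Ibragimov \cite{Ib}. For sample boundedness see Talagrand \cite{Ta}.

The closest geometric results concern $Q$-regular subsets of $\R^n$. Azzam \cite{Az} proved that such a set is uniformly rectifiable if it supports a $Q$-Poincar\'e inequality. Hyde, Villa and Violo \cite{HVV} proved that a uniformly rectifiable set lies in a regular set with a Poincar\'e inequality. Together with our Proposition 3.1, their result gives another proof of the sufficiency half of Theorem 4.1 in $\R^n$. The idea of gaining directions of invariance one at a time, which we use in Section 4, appears in \cite{Az} and in Merlo's work on affine approximation of Lipschitz functions \cite{Me}. Property (K) provides no curves in $X$, since it holds on some totally disconnected sets. We work instead with discrete flows obtained from the moment inequality by duality.

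\section{Auxiliary facts. Dominating measures on pairs.}

For a pair $e=(u,v)$ of distinct points put $|e|=d(u,v)$ and $df(e)=(f(v)-f(u))/|e|$. The letters $u,v$ under an integral sign denote the ends of $e$. The set of such pairs in $T$ is $\Pi(T)$. On the diagonal we put
\[
|df|(u,u)=\Lip f(u):=\lim_{r\to0}\ \sup_{\Pi(B(u,r))}|df| .
\]
For Lipschitz $f$ the function $|df|$ is then bounded and upper semicontinuous on $X^2$.

\head{A. Chaining.} Let $N_0\subset N_1\subset\dots$ be maximal subsets of $X$ with mutual distances greater than $2^{-k}$. A {\it $k$-link} is a pair $e\in\Pi(N_k)$ with $|e|\le3\cdot2^{-k}$. Joining two points through their nearest points in the sets $N_k$ gives, for continuous $f$,
\[
[f]^p\le C\sup_{\text{links }e}|e|^Q|df(e)|^p. \tag{2.1}
\]
To bound $[f]_{B(x,r)}$ one needs only the links inside $B(x,Cr)$. By (1.2), $|d\xi(e)|_p\le3g(z)$ whenever $d(z,u)\le|e|$. So an admissible field is continuous in $L_p$, and
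\[
\sum_{k\text{-links }e}|e|^Q\,\E|d\xi(e)|^p\le C\int g^p\,dm\qquad\text{for each }k. \tag{2.2}
\]
Hence it has a modification which is H\"older of every order below $\beta$. We always use this modification.

\head{B. Extension.} A Lipschitz map from a subset of a doubling metric space to a Banach space extends to the whole space. The Lipschitz constant grows by a factor which depends only on the doubling constant \cite{LN}. We apply this to fields, viewed as maps into $L_p$.

\head{C. Smoothing.} Let $\delta>0$ be a $1$-Lipschitz function on $X$. Choose a maximal set $\{x_i\}$ with $d(x_i,x_j)>\min(\rho_i,\rho_j)/20$, where $\rho_i=\delta(x_i)$. The balls $B(x_i,\rho_i/20)$ cover $X$. The open balls $B_i$ with centers $x_i$ and radii $\rho_i/2$ have bounded overlap, and $\rho_j\le3\rho_i$ if $B_i$ meets $B_j$. A pair which lies in no $B_i$ has $|e|>\delta(u)/10$.

Take a partition of unity $\phi_i$, with $\phi_i$ supported in $B_i$ and $C/\rho_i$-Lipschitz. For any points $v_i\in B(x_i,\rho_i/4)$ put
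\[
f_\delta=\sum_if(v_i)\phi_i,\qquad D_i=\rho_i^{-1}\max_{j:\,B_j\cap B_i\ne\emptyset}|f(v_i)-f(v_j)| .
\]
The usual Whitney estimates follow directly:
\[
f_\delta\text{ is }CD_i\text{-Lipschitz on }B_i,\qquad |f-f_\delta|\le C[f]\delta^\beta,\qquad [f_\delta]\le C[f]. \tag{2.3}
\]
If $\delta\equiv h$ and $\xi$ satisfies (1.2), then $\xi_h$ satisfies (1.2) with $Cg$. To see this, write $\xi_h(x)-\xi_h(z)=\sum_i(\phi_i(x)-\phi_i(z))(\xi(v_i)-\xi(z))$ and treat the cases $d(x,z)\le h$ and $d(x,z)>h$ separately.

\head{D. Cubes.} By \cite{HyK} there are $\kappa\in(0,1)$, $C_0\ge 1$ and finitely many {\it systems of cubes} with the following properties. A system is a sequence of nested Borel partitions of $X$. A cube $J$ has a size $\ell(J)$, which depends only on its generation and is multiplied by $\kappa$ in the next one. We have $\diam J\le\ell(J)$, and $J$ contains a ball of radius $c\ell(J)$. Every ball $B(x,s)$ lies in a cube $J$ of some system with $s\le\ell(J)\le C_0s$.

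Thus $m(J)\asymp\ell(J)^Q$ for cubes of bounded size. Cubes of different generations are regarded as different, and inclusion of cubes means descent.

\head{E. Poincar\'e inequality.} A compact $Q$-regular space $Y$, with measure $m_Y$, supports a {\it $p$-Poincar\'e inequality} if for all Lipschitz $f$ and all balls $B=B(y,r)$, $r\le\diam Y$,
\[
r^{-Q}\int_B|f-f_B|\,dm_Y\le Cr\Big(r^{-Q}\int_{B(y,Cr)}(\Lip f)^p\,dm_Y\Big)^{1/p}.
\]
Here $f_B$ is the mean value, and we do not normalize the diameter or the mass of $Y$. By \cite{AGS} this agrees with the definition by upper gradients. As $p>Q$, it implies Morrey's inequality \cite[Theorem 5.1]{HaK}:
\[
[f]^p_{B(y,r)}\le C\int_{B(y,Cr)}(\Lip f)^p\,dm_Y. \tag{2.4}
\]

The next lemma is a form of Pietsch domination \cite{Pi}. Similar duality arguments for processes occur in \cite{Ta,KR,Be}.

\head{Lemma 2.1.} {\it Let $\mathcal N$ be a sublinear functional on $\ell_\infty(\Pi(T))$ with $\mathcal N(G)\le0$ for $G\le0$. Suppose that $\sum[f_i]_T^p\le\mathcal N(\sum|df_i|^p)$ for all finite families of Lipschitz functions on $T$. Then there is a positive linear functional $\Lambda\le\mathcal N$ such that $[f]_T^p\le\Lambda(|df|^p)$ for all Lipschitz $f$.}

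\head{Proof.} We have $\mathcal N\ge1$ on the convex hull of $\{|df|^p:[f]_T=1\}$. By the Mazur--Orlicz form of the Hahn--Banach theorem, some linear $\Lambda\le\mathcal N$ has the same infimum on this convex set. If $G\ge0$, then $\Lambda(-G)\le\mathcal N(-G)\le0$. \qed

To check the hypothesis we regard $f_1,\dots,f_n$ as the field $\xi$ which equals $n^{1/p}f_i$ with probability $1/n$. Then $\E[\xi]_T^p=\sum[f_i]_T^p$ and $\E|d\xi|^p=\sum|df_i|^p$.

\head{Lemma 2.2.} {\it For every $M$ there is $\lambda=\lambda(M,p,Q)\ge5$ with the following property. Let $T$ be a compact metric space and $\mu$ a finite measure on $T^2$ with $[f]_T^p\le\int|df|^pd\mu$ for all Lipschitz $f$. Let $d(x,y)\le2r$, and let $\mu(B(x,s)^2)\le Ms^Q$ for all $s\ge\lambda r$. Then}
\[
|f(x)-f(y)|^p\le2(2r)^{p-Q}\int_{B(x,\lambda r)^2}|df|^p\,d\mu. \tag{2.5}
\]

\head{Proof.} After scaling and truncation we may assume $0=f(x)\le f\le f(y)=1$. Put $s=\lambda r$ and $\chi=\min\{1,(2-2d(x,\cdot)/s)^+\}$. Then $|d\chi|\le2/s$ everywhere, and $|d\chi|\le2^{1-j}/s$ outside $B(x,2^js)^2$. Since $p>Q$, it follows that $\int|d\chi|^pd\mu\le CMs^{Q-p}$.

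The function $h=\min(f,\chi)$ has $h(x)=0$, $h(y)=1$, and $|dh|^p\le|df|^p1_{B(x,s)^2}+|d\chi|^p$. Therefore
\[
(2r)^{Q-p}\le[h]_T^p\le\int_{B(x,s)^2}|df|^pd\mu+CM(\lambda r)^{Q-p}.
\]
For large $\lambda$ the last term is at most half of the left side. \qed

\section{The CLT at the critical order.}

\head{Theorem 3.1.} {\it Assume (1.1), $p\ge2$ and $p>Q$. The following are equivalent.

{\rm(a)} $X$ has property {\rm(K)}.

{\rm(b)} There is $C$ such that $\E[\xi]^p\le C\int g^pdm$ for all admissible fields.

{\rm(c)} Every admissible field has $[\xi]<\infty$ a.s.

{\rm(d)} Every centered admissible field satisfies the CLT in $H^o(d^\beta)$.

\noindent If they fail, then some centered admissible field has $[\xi]=\infty$ a.s.}

\medskip
For a function $G$ on $\Pi(X)$ define the lower semicontinuous function
\[
G^*(z)=\sup\{G^+(u,v):\ d(z,u)<d(u,v)\}.
\]
If $G=\E|d\xi|^p$ and $\xi$ satisfies (1.2), then $G^*\le(3g)^p$.

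\head{Lemma 3.1.} {\it Under {\rm(K)}, every admissible field satisfies $\E[\xi]^p\le C\int(\E|d\xi|^p)^*\,dm$.}

\head{Proof.} Put $G=\E|d\xi|^p$. We may assume $\int G^*dm=1$. Let $O_j=\{G^*>2^{jp}\}$ for $j\ge0$, and $O_{-1}=X$. Let $T_j$ be the set of points $u$ such that $u\in N_k$ and $B(u,2^{-k})\not\subset O_j$ for some $k$.

Let $u\ne v$ belong to $T_j$, and let $u$ have the larger index $k$. Both points lie in $N_k$, so some $z\notin O_j$ has $d(z,u)\le2^{-k}<d(u,v)$. Thus $\xi:T_j\to L_p$ is $2^j$-Lipschitz. By extension and (K),
\[
\E[\xi]^p_{T_j\cap B(x,r)}\le C2^{jp}r^Q. \tag{3.1}
\]
The {\it class} of a $k$-link $(u,v)$ is the least $j\ge0$ such that neither $B(u,2^{-k})$ nor $B(v,2^{-k})$ lies in $O_j$. Then $u,v\in T_j$, and one of these two balls lies in $O_{j-1}$.

From the balls so attached to the links of class $j$, select a maximal disjoint family $B(z_i,r_i)$ in order of decreasing radius. Every link of class $j$ lies in some $B(z_i,5r_i)$, and $\sum r_i^Q\le Cm(O_{j-1})$. By (2.1) and (3.1),
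\[
\E[\xi]^p\le C\sum_{j\ge0}2^{jp}m(O_{j-1})\le C. \tag*{$\Box$}
\]

\head{Lemma 3.2.} {\it Let $F\subset X$, and suppose that $\E[\xi]_F^p/\int g^pdm$ is unbounded over admissible fields. Then there is a centered admissible field $\xi$ such that $[\xi+\xi']_F=\infty$ a.s.\ for every admissible $\xi'$ independent of $\xi$. If $\E[\xi]_F^p$ is unbounded over Kolmogorov fields, then $\xi$ can be taken to be a Kolmogorov field.}

\head{Proof.} Fix $x_0\in X$. Choose fields $\xi_n$ with $\xi_n(x_0)=0$ and finite sets $T_n\subset F$ such that $\E[\xi_n]^p_{T_n}=1$ and $\|g_n\|_{L_p(m)}\le2^{-n}n^{-2}$. In the second case take the $g_n$ constant. Replace $\PP$ by $[\xi_n]^p_{T_n}\,d\PP$ and $\xi_n$ by $\xi_n/[\xi_n]_{T_n}$. This preserves (1.2), and now $[\xi_n]_{T_n}=1$ a.s.

Take the fields $\xi_n$ and variables $\vartheta_n$, uniform on $[-1,1]$, all independent. The series $\xi=\sum n^2\vartheta_n\xi_n$ converges in $L_p$ at every point. Its sum is centered and satisfies (1.2) with $g=\sum n^2g_n$. Condition on everything except $\vartheta_n$. By the triangle inequality, the values of $\vartheta_n$ for which $[\xi+\xi']_{T_n}\le n$ form a set of diameter at most $2/n$. Hence $\PP([\xi+\xi']_F\le n)\le1/n$ for all $n$. \qed

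\head{Proof of Theorem 3.1.} Lemma 3.1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial. Lemma 3.2 shows that (c) and (d) each imply (b), and it gives the last assertion.

\step{(b)$\Rightarrow$(a).} Let $\xi$ be a Kolmogorov field and $\chi=\min\{1,(2-d(x,\cdot)/r)^+\}$. The field $\chi\cdot(\xi-\xi(x))$ satisfies (1.2) with $g(z)=C\min\{1,r/d(x,z)\}$. Since $p>Q$, we have $\int g^pdm\le Cr^Q$.

\step{(a)$\Rightarrow$(d).} We factor $\xi$ through a space of type 2, in the spirit of Zinn \cite{Zi}. Lemmas 3.1 and 2.1 give a positive functional $\Lambda$ on $\ell_\infty(\Pi(X))$ with
\[
[f]^p\le\Lambda(|df|^p),\qquad\Lambda(G)\le C\int G^*dm. \tag{3.2}
\]
Let $\mathcal X$ be the completion of the Lipschitz functions in the norm $(|f(x_0)|^p+\Lambda(|df|^p))^{1/p}$. The functional $\Lambda$ is a measure on the Stone--\v Cech compactification of the discrete set $\Pi(X)$. So $\mathcal X$ is a closed subspace of an $L_p$ space, and is therefore reflexive and of type 2. Lipschitz functions belong to $H^o(d^\beta)$, and by (3.2) the inclusion extends to a bounded operator $\iota:\mathcal X\to H^o(d^\beta)$.

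Let $\xi$ be centered and admissible. Each smoothed field $\xi_h$, $h=1/n$, takes values in a finite-dimensional space. Hence $\Lambda$ commutes with the expectation, and
\[
\E\Lambda(|d\xi_h|^p)=\Lambda(\E|d\xi_h|^p)\le C\int g^pdm .
\]
Thus the $\xi_h$ are bounded in the reflexive space $L_p(\PP;\mathcal X_0)$, where $\mathcal X_0$ is a separable closed subspace of $\mathcal X$. Let $\eta$ be a weak limit point; it is centered.

For every $x$ we have $\xi_h(x)\to\xi(x)$ in $L_p$, so $(\iota\eta)(x)=\xi(x)$ a.s. By continuity $\iota\eta=\xi$ a.s. A centered square integrable element of a separable space of type 2 satisfies the CLT \cite{HP}. Applying $\iota$, we obtain the CLT for $\xi$. \qed

\head{Corollary 3.1.} {\it Under {\rm(K)} there is a finite Borel measure $\mu$ on $X^2$ such that $\mu(B(x,r)^2)\le Cr^Q$ for all balls and $[f]^p\le\int|df|^pd\mu$ for all Lipschitz $f$.}

\head{Proof.} Let $\mu$ represent $\Lambda$ on $C(X^2)$. If $0\le G\le1$ is supported in $B(x,2r)^2$, then $G^*\le1_{B(x,6r)}$. This gives the first bound. For the second, approximate $|df|^p$ from above by continuous functions and use (3.2). \qed

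\head{Proposition 3.1.} {\it If $X$ lies isometrically in a compact $Q$-regular space $Y$ with a $p$-Poincar\'e inequality, then $X$ has property {\rm(K)}.}

\head{Proof.} Extend a Kolmogorov field to $Y$, and smooth it there at the scale $h$. We have $\E D_i^p\le C$, so $\E(\Lip\xi_h(y))^p\le C$ by (2.3). Apply (2.4) to $\xi_h$, take expectations, and use Fatou's lemma as $h\to0$. \qed

\head{Remark 3.1.} No order $\beta'>\beta$ is valid for all Kolmogorov fields. Let $z$ have law $m$. Then $ch^\beta(1-d(\cdot,z)/h)^+$ is a Kolmogorov field, and its seminorm of order $\beta'$ is at least $c'h^{\beta-\beta'}$. Let $h\to0$ and repeat the proof of Lemma 3.2 with $\beta'$ in place of $\beta$.

\section{Main result: natural distances and rectifiability.}

Let $Q$ be an integer. A set is {\it rectifiable} if almost all of it is covered by countably many Lipschitz images of subsets of $\R^Q$. The space $X$ is {\it uniformly rectifiable} if there are $c,L>0$ such that each ball $B(x,r)$, $r\le1$, contains a set of measure at least $cr^Q$ which is $L$-bi-Lipschitz equivalent to a subset of $\R^Q$. In $\R^n$ this is the notion of David and Semmes \cite{DS}.

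We shall use two known criteria. Let $r\gamma_F(x,r)$ be the infimum of the Gromov--Hausdorff distances from $F\cap B(x,r)$ to the balls of radius $r$ in $Q$-dimensional normed spaces.

\smallskip
(R1) Suppose that for each $\eps>0$ the set $\{(x,r):\gamma_X(x,r)>\eps\}$ is a {\it Carleson set}: its part in $B(z,s)\times(0,s)$, $s\le 1$, has $dm\,dr/r$ measure at most $C_\eps s^Q$. Then $X$ is uniformly rectifiable (\cite[Theorem A]{BHS} with \cite[Corollary 1.2]{Sc}; in $\R^n$ see \cite{DS}).

(R2) If $F\subset X$ is closed and $\gamma_F(x,r)\to0$ as $r\to0$ for almost all $x\in F$, then $F$ is rectifiable \cite[Theorem 1.1]{Ba}. The lower density hypothesis of that theorem follows from (1.1).

\head{Theorem 4.1.} {\it Assume (1.1), $p\ge2$, $p>Q$, and let the distance $d$ be natural. Then conditions {\rm(a)--(d)} of Theorem 3.1 hold if and only if $Q$ is an integer and $X$ is uniformly rectifiable. The ``if'' part is valid also when $d$ is not natural.}

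\head{Theorem 4.2.} {\it Under the same assumptions, with $d$ natural, let $F\subset X$ be closed and $m(F)>0$. Unless $Q$ is an integer and $F$ is rectifiable, there is a centered field such that}
\[
d(x,y)\le|\xi(x)-\xi(y)|_p\le2d(x,y)\quad(x,y\in X),\qquad[\xi]_F=\infty\ \text{ a.s.}
\]

\head{Proof of sufficiency in Theorem 4.1.} Fix a system of cubes. For a pair $e=(u,v)$ let $J(e)$ be the cube with
\[
u\in J(e),\qquad\kappa\,\ell(J(e))<|e|\le\ell(J(e)). \tag{4.1}
\]
Let $\xi$ be a Kolmogorov field and $I$ a cube with $\ell(I)\le1/\kappa$. Choose a compact set $F\subset I$ with $m(F)\ge cm(I)$ which is $L$-bi-Lipschitz equivalent to a subset of a Euclidean cube of side $C\ell(I)$. Extension, scaling, and Proposition 3.1 for the Euclidean cube give $\E[\xi]_F^p\le Cm(I)$.

Let $T$ be the set of ends of those links $e$ for which $J(e)\subseteq I$ and $J(e)$ meets $F$. Put $t_u=\dist(u,F)$, and let $\pi u$ be a nearest point of $F$. Each $u\in T$ lies in some $N_k$ with $t_u\le C2^{-k}$. Since the nets are nested, distinct $u,v\in T$ satisfy $\min(t_u,t_v)\le Cd(u,v)$, and hence $t_u+t_v\le Cd(u,v)$. So the balls $B(u,ct_u)$ are disjoint, and $\sum t_u^Q\le Cm(I)$. It also follows that
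\[
\E[\xi]_T^p\le C\E[\xi]_F^p+C\sum_{u\in T\setminus F}t_u^{Q-p}\,\E|\xi(u)-\xi(\pi u)|^p\le Cm(I).
\]
The maximal subcubes of $I$ which miss $F$ have total measure at most $(1-c)m(I)$. Repeat the construction in each of them, and so on. Every link with $J(e)\subseteq I$ is treated at some stage. Summing a geometric series, we get
\[
\E\sup\{|e|^Q|d\xi(e)|^p:\ e\text{ a link},\ J(e)\subseteq I\}\le Cm(I).
\]
Boundedly many cubes $I$ of size comparable to $r$ account for all links inside $B(x,Cr)$. So (K) follows from (2.1). \qed

For the rest of the section $X$ is a subset of $L_p$, with norm $\|\cdot\|$; the balls $B(x,r)$ are still taken in $X$. Call $B(x,r)$ {\it $\eps$-flat} if there is a linear subspace $W$, $\dim W\le Q$, such that
\[
\dist(y,x+W)\le\eps r\ \ (y\in B(x,r)),\qquad\dist(x+w,X)\le\eps r\ \ (w\in W,\ \|w\|\le r). \tag{4.2}
\]
Such a ball is covered by $C\eps^{-\dim W}$ balls of radius $C\eps r$. So for small $\eps$ and $r\le1$, (1.1) forces $\dim W=Q$, and then $\gamma_X(x,r)\le3\eps$.

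Both remaining assertions come from the following proposition.

\head{Proposition 4.1.} {\it Given $K,\eta>0$, there is $\lambda\ge5$ such that for each $\eps\in(0,1)$ there is an integer $n_0$ with the following property. Let $R$ be a cube with $\ell(R)\le1$, and let $F\subset R$ satisfy $\E[\xi]_F^p\le Km(R)$ for all Kolmogorov fields. Call a cube $J\subseteq R$ {\rm bad} if there is a ball $B(x,r)$, $x\in F$, which is not $\eps$-flat and satisfies
\[
B(x,\lambda r)\subset J,\qquad\lambda r\le\ell(J)\le C_0\lambda r,\qquad\sup_{y\in B(x,r)}\dist(y,F)\le\eps r/4 .
\]
Then the points lying in more than $n_0$ bad cubes form a set of measure at most $\eta\,m(R)$.}

\head{Proof.} The {\it mass} of a family of cubes is the sum of their measures. In a bad cube we shall find a flow transversal to the known directions of invariance of $X$. Outside a family of controlled mass, the averages of this flow give one more direction. There is no room for more than $Q$ of them.

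\step{Step 1. The measure.} It suffices to treat a finite family of bad cubes, each with a chosen ball. Take a finite set $T\subset F$ which contains the centers of these balls and comes within $\eps r/2$ of every point of each ball $B(x,r)$. By extension, Lemma 2.1 applies with $\mathcal N(G)=CKm(R)\sup G$. It gives a measure $\mu$ on $\Pi(T)$ with
\[
[f]_T^p\le\int|df|^pd\mu,\qquad\mu(\Pi(T))\le CKm(R).
\]
Let $\nu$ be its first marginal, and let $Z=\{z:\nu(B(z,s))\le Ms^Q\text{ for all }s>0\}$. By the Vitali covering lemma we can fix $M=M(K,\eta)$ so that $m(X\setminus Z)\le\eta\,m(R)/2$. Let $\lambda$ be given by Lemma 2.2 for the constant $M(1+C_0)^Q$.

From now on constants may depend on $K,\eta,\eps$, but not on $R$, $F$ or $T$. Let $\mathcal B$ be the family of our bad cubes which meet $Z$. By Chebyshev's inequality it is enough to show that $\mathcal B$ has mass at most $Cm(R)$.

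\step{Step 2. A flow and its tree.} In Steps 2--4 the following data are given:
\begin{itemize}
\item a family $\mathcal F$ which contains all maximal subcubes of $R$ missing $Z$;
\item a cube $I\in\mathcal B\setminus\mathcal F$ with its ball $B(x,r)$;
\item a point $y\in T\cap B(x,2r)$ and a functional $\zeta\in L_p^*$ with $\|\zeta\|=1$, $\zeta(y-x)\ge\eps r/2$.
\end{itemize}
As $I$ meets $Z$, we have $\nu(B(x,s))\le M(s+\ell(I))^Q\le M(1+C_0)^Qs^Q$ for $s\ge\lambda r$. So (2.5) holds. By the Hahn--Banach theorem in $L_p(\mu)$ and H\"older's inequality, there is a signed measure $\Theta$ on $\Pi(T\cap I)$ such that for all functions $f$ and all sets $\mathcal A$ of pairs
\[
\int df\,d\Theta=\frac{m(I)}{\ell(I)}\,(f(y)-f(x)),\qquad|\Theta|(\mathcal A)\le Cm(I)^{1-1/p}\mu(\mathcal A)^{1/p}. \tag{4.3}
\]
Its total variation is at most $Cm(I)$. Put $\hat e=(v-u)/|e|\in L_p$. With $J(e)$ from (4.1), define
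\[
a_J=\frac1{m(J)}\int_{J(e)\subseteq J}\hat e\,d\Theta,\qquad U=\int\frac{1_{J(e)}}{m(J(e))}\,d|\Theta|(e),\qquad V=\int\frac{1_{J(e)}}{m(J(e))}\,\hat e\,d\Theta(e).
\]
Here $U$ and $V$ are functions on $I$, with $\|V\|\le U$ and $\int U\,dm\le Cm(I)$. We denote their means over $J$ by $U_J$ and $V_J$. Then
\[
\|a_J\|\le m(J)^{-1}|\Theta|\{e:J(e)\subseteq J\}\le U_J. \tag{4.4}
\]
Taking $f=\zeta$ in (4.3) gives $\zeta(a_I)\ge4\sigma$, where $\sigma=\eps/(8C_0\lambda)$.

Let $H\ge\max(1,U_I)$ be a large constant. The {\it stopping cubes} are the maximal cubes $J\subsetneq I$ with one of the properties
\[
\text{(i) }\zeta(a_J)<\sigma,\qquad\text{(ii) }U_J>H,\qquad\text{(iii) }J\in\mathcal F .
\]
They partition $I$, because $a_J=0$ for all small cubes. Let $\Tr(I)$ consist of the subcubes of $I$ not contained in a stopping cube. All cubes of the tree meet $Z$. Passing to the parent, we see that every stopping cube satisfies $\nu(J)\le Cm(J)$ and $U_J\le CH$.

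Split the integral $\int\zeta(\hat e)\,d\Theta\ge4\sigma m(I)$ according to the position of $J(e)$. The stopping cubes of type (i), with their descendants, contribute at most $\sigma m(I)$. Those of type (ii) have mass at most $Cm(I)/H$, so by (4.3) they contribute at most $CH^{-1/p}m(I)$. Fix $H$ so that this is at most $\sigma m(I)$. Applying (4.3) to the remaining pairs, we obtain
\[
m(I)\le C\mu\{e:J(e)\in\Tr(I)\}+C\sum_{J\in\mathcal F\text{ stopping}}m(J). \tag{4.5}
\]

\step{Step 3. The averages seldom change.} Let $\alpha=\kappa^{n_1}$, where the integer $n_1$ will be chosen later. We {\it mark} the cube $I$. Going down the tree, we mark $J$ if $\|a_J-a_{J^\circ}\|>\alpha$, where $J^\circ$ is its nearest marked strict ancestor. We claim that the marked cubes have mass at most $C_\alpha m(I)$.

Indeed, $a_J=V_J-b_J$ with $b_J=\int_{J(e)\supsetneq J}m(J(e))^{-1}\hat e\,d\Theta$. In sums over the marked cubes $J\ne I$ we have $\sum\|b_J-b_{J^\circ}\|1_J\le U$, and so
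\[
\sum\|b_J-b_{J^\circ}\|\,m(J)\le Cm(I).
\]
For $z\in I$ let $M_i(z)$ be the mean of $V$ over the $i$-th marked cube containing $z$, or over the stopping cube containing $z$ if there is no such marked cube. This is an $L_p$-valued martingale bounded by $CH$. The inequality $|s+t|^p\ge|s|^p+p|s|^{p-2}st+c_p|t|^p$, valid for $p\ge2$, gives
\[
c_p\int\|M_{i+1}-M_i\|^pdm\le\int\|M_{i+1}\|^pdm-\int\|M_i\|^pdm .
\]
Hence $\sum\|V_J-V_{J^\circ}\|^pm(J)\le Cm(I)$. At a marked cube $J\ne I$ one of the two differences exceeds $\alpha/2$ in norm. The claim follows.

For $J\in\Tr(I)$ let $J'$ be the smallest marked cube containing it, and put $w_J=a_{J'}/\|a_{J'}\|$. By (4.4) and the stopping rules,
\[
\sigma\le\|a_{J'}\|\le H,\qquad\zeta(w_J)\ge\sigma/H. \tag{4.6}
\]
Define also
\[
\err(J)=\int_{u\in J\text{ or }v\in J}\min\Big\{\frac{|e|}{\ell(J)},\frac{\ell(J)}{|e|}\Big\}\,d|\Theta|+\frac{m(I)\ell(J)}{\ell(I)}\big(1_J(x)+1_J(y)\big).
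\]
Summation of geometric series gives $\sum_J\err(J)\le Cm(I)$.

Call $J\in\Tr(I)$ {\it exceptional} if $\err(J)>\alpha^3m(J)$, or if $J$ or one of its descendants in the next $n_1$ generations is marked or stopping. By the estimates above, the exceptional cubes have mass at most $C_\alpha m(I)$.

\step{Step 4. Directions.} Let $0<\delta<1$. Call a unit vector $w$ a {\it $\delta$-direction} of a cube $J$ of size $\ell$ if
\[
\dist(z+sw,X)\le\delta\ell\quad\text{whenever }z\in X,\ |s|\le\ell,\ B(z,|s|+\delta\ell)\subset J .
\]
We show that if $\alpha$ is small enough in terms of $\delta$, then $w=w_J$ is a $\delta$-direction of each non-exceptional $J\in\Tr(I)$.

Suppose that this fails for some $z,s$. Take a smooth function $\psi_0:\R\to[0,1]$ equal to $1$ on $[0,2^{-p}]$ and to $0$ on $[1,\infty)$. For $v\in L_p$ put
\[
\psi(v)=\psi_0\big(\|v\|^p/(\delta\ell)^p\big),\qquad f(v)=\int_0^s\psi(v-z-tw)\,dt .
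\]
Since $p\ge2$, the derivative of $\|\cdot\|^p$ is Lipschitz on bounded sets. Hence $|f|\le\ell$, $\|f'\|\le C_\delta$, and $f'$ is $C_\delta/\ell$-Lipschitz. Both $f$ and $f'$ vanish on $X\setminus J$. Moreover $f'(v)w=\psi(v-z)-\psi(v-z-sw)$, and the last term vanishes on $X$. By (1.1) and (4.6),
\[
\int_Jf'(v)a_{J'}\,dm(v)\ge c\delta^Qm(J). \tag{4.7}
\]
Now insert $f$ in the identity (4.3). The right side is at most $\err(J)$ in absolute value. On the left, only pairs with an end in $J$ count. If $|e|>\alpha\ell$, then $|df(e)|\le2\ell/|e|\le2\alpha^{-2}\min\{|e|/\ell,\ell/|e|\}$. If $|e|\le\alpha\ell$, then $|df(e)-f'(u)\hat e|\le C_\delta|e|/\ell$. Therefore
\[
\Big|\int_{u\in J,\ |e|\le\alpha\ell}f'(u)\hat e\,d\Theta\Big|\le C_\delta\alpha^{-2}\err(J)\le C_\delta\alpha\,m(J). \tag{4.8}
\]
The pairs in (4.8) are exactly those with $J(e)\subseteq P$ for a cube $P\subset J$ of size $\alpha\ell$. Each such $P$ belongs to the tree, and $\|a_P-a_{J'}\|\le\alpha$. On $P$ the derivative $f'$ varies by at most $C_\delta\alpha$. Using (4.4), we conclude that the integrals in (4.7) and (4.8) differ by at most $C_\delta\alpha\,m(J)$. For small $\alpha$ this is a contradiction.

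\step{Step 5. Directions span a plane.} Call unit vectors $w_1,\dots,w_k$ {\it independent} if each is at distance at least $\sigma/H$ from the span of the preceding ones. Let $k\le Q+1$, and let $w_1,\dots,w_k$ be independent $\delta$-directions of a bad cube $J$ with ball $B(x,r)$. Denote their span by $W$. We claim that for small $\delta$
\[
\dist(x+w,X)\le C_1\delta r\qquad(w\in W,\ \|w\|\le r), \tag{4.9}
\]
where $C_1$ does not depend on $\delta$.

Write $w=\sum s_iw_i$. By independence, $\sum|s_i|\le nr$ for an integer $n=n(Q,\sigma/H)$. Starting from $x$, make the steps $s_1w_1/n,\dots,s_kw_k/n$, and go through this cycle $n$ times. This path stays within $2r$ of $x$. Now make the same steps, but after each one move to a nearest point of $X$. If $nk\delta\ell(J)\le r$, all balls required by the definition of a $\delta$-direction lie in $B(x,5r)\subset J$. So each correction is at most $\delta\ell(J)$, and (4.9) follows.

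If $k>Q$, then (4.9) yields $c\delta^{-k}$ points of $B(x,2r)$ which are $C_1\delta r$-separated. For small $\delta$ this contradicts (1.1). Fix $\delta$ so small that this happens and that $C_1\delta\le\eps$. Then fix $\alpha$ as in Step 4. This order of choice is legitimate, since $\sigma$ and $H$ depend on neither $\delta$ nor $\alpha$.

Thus $k\le Q$, and the second condition in (4.2) holds. The ball is not $\eps$-flat, so the first condition fails. By the choice of $T$ and the Hahn--Banach theorem, there are $y$ and $\zeta$ with
\[
y\in T\cap B(x,2r),\qquad\|\zeta\|=1,\qquad\zeta|_W=0,\qquad\zeta(y-x)\ge\eps r/2. \tag{4.10}
\]
This includes the case $k=0$, $W=\{0\}$.

\step{Step 6. Induction on the number of directions.} For $0\le k\le\lfloor Q\rfloor+1$ we construct increasing families $\mathcal F_k$ of mass at most $Cm(R)$ with the following property: cubes of $\mathcal B\setminus\mathcal F_k$ with the same nearest ancestor in $\mathcal F_k$ have a common independent $k$-tuple of $\delta$-directions. Let $\mathcal F_0$ consist of $R$ and its maximal subcubes missing $Z$.

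Given $\mathcal F_k$, go through the cubes of $\mathcal B\setminus\mathcal F_k$ in order of decreasing size. Whenever a cube $I$ is not yet in a tree, take $y,\zeta$ from (4.10) and build $\Tr(I)$ with $\mathcal F=\mathcal F_k$. A tree contains all cubes between its root and any of its members. Hence the trees are disjoint, and each cube of $\mathcal F_k$ is a stopping cube for at most one of them. By (4.5) the roots have mass at most $Cm(R)$.

Let $\mathcal F_{k+1}$ consist of $\mathcal F_k$ and the exceptional cubes of all these trees. By Step 3 its mass is at most $Cm(R)$. Let $J\in\mathcal B\setminus\mathcal F_{k+1}$, say $J\in\Tr(I)$, and let $P$ be its nearest ancestor in $\mathcal F_{k+1}$. All marked cubes, including $I$, are exceptional. So $P\in\Tr(I)$ and $w_J=w_P$.

The tree contains no cube of $\mathcal F_k$, so $J$ has the same $k$-tuple as $I$. Adjoin $w_P$ to it. This vector is a $\delta$-direction of $J$ by Step 4. The enlarged tuple is independent by (4.6) and (4.10), and it depends only on $P$. This completes the induction.

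For $k=\lfloor Q\rfloor+1$ no bad cube has such a tuple, by Step 5. Hence $\mathcal B\subset\mathcal F_k$. \qed

\head{Proof of necessity in Theorem 4.1.} Under (K), Proposition 4.1 applies to every cube $R$ with $\ell(R)\le1$, with $F=R$ and $\eta=1/2$. Whether a cube is bad then does not depend on $R$. The bad subcubes of $R$ which have exactly $n_0$ bad strict ancestors in $R$ have mass at most $m(R)/2$. Iterating inside them, we find that all bad subcubes of $R$ have mass at most $2n_0m(R)$.

If $B(x,r)$ is not $\eps$-flat and $C_0\lambda r\le1$, then $x$ lies in a bad cube of one of the systems, of size between $\lambda r$ and $C_0\lambda r$. So the non-flat balls lie in a Carleson set. In particular flat balls exist for every $\eps$, and therefore $Q$ is an integer. Now (R1) applies. \qed

\head{Proof of Theorem 4.2.} Suppose first that $\E[\xi]_F^p$ is unbounded over Kolmogorov fields. Take the Kolmogorov field of Lemma 3.2 and add an independent copy of $\xi_0-\xi_0(x_0)$ multiplied by a random sign. The sum has the required properties; the lower bound for its increments is Jensen's inequality.

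Otherwise apply Proposition 4.1 to the finitely many cubes $R$ with $\kappa<\ell(R)\le1$, of all systems, and to the sets $F\cap R$. Suppose that a density point $x$ of $F$ is the center of arbitrarily small balls which are not $\eps$-flat. By (1.1), $\sup_{B(x,r)}\dist(\cdot,F)=o(r)$. So $x$ lies in infinitely many bad cubes of some system, whatever $\lambda$ is. Such points therefore form a set of outer measure at most $C\eta$ for every $\eta>0$.

Thus at almost every $x\in F$, for each $\eps$, all small balls are $\eps$-flat. It follows that $Q$ is an integer and that $\gamma_F(x,r)\to0$ almost everywhere on $F$. By (R2), $F$ is rectifiable. \qed

\section{Degree one for a general distance.}

\head{Theorem 5.1.} {\it Assume (1.1), $p\ge2$ and $p>Q$. Conditions {\rm(a)--(d)} of Theorem 3.1 hold if and only if $X$ embeds isometrically in a compact $Q$-regular space which supports a $p$-Poincar\'e inequality.}

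\head{Proof.} Sufficiency is Proposition 3.1. Assume (K). We shall replace the measure $\mu$ of Corollary 3.1 by a sparse family of edges, and then glue a bridge to $X$ along each edge. Enlarging a space by bridges to obtain a Poincar\'e inequality is an idea used by Eriksson-Bique \cite{EB}.

By Lemma 2.2 there is $\lambda$ such that for all pairs $e=(u,v)$ and all Lipschitz $f$
\[
|e|^Q|df(e)|^p\le C\int_{B(u,\lambda|e|)^2}|df|^pd\mu. \tag{5.1}
\]
Let $\eps,\theta>0$ be small constants to be fixed in Step 3, and put $L=100/\theta^2$. Until then, constants $C$ do not depend on them, while constants $C'$ may.

\step{Step 1. Vertices.} There are disjoint finite sets $V_k\subset X$, $k\ge0$, such that $V_k$ comes within $2^{-k}$ of every point and
\[
d(v,w)\ge c\min\{r(v),r(w)\}\quad(v\ne w),\qquad\text{where }r(v)=2^{-k}\text{ on }V_k. \tag{5.2}
\]
To construct $V_k$, take a maximal $2^{-k-1}$-separated set. Move each of its points $u$ by at most $2^{-k-3}$, so as to be at distance at least $c2^{-k}$ from the vertices of earlier levels. By induction, $B(u,2^{-k})$ contains at most one earlier vertex with $c\,r(v)>2^{1-k}$, and boundedly many of each remaining level. So the forbidden set has measure at most $Cc^Q\log(1/c)2^{-kQ}$, and for small $c$ the move is possible.

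\step{Step 2. Edges.} For $s\ge0$ put
\[
k_e(z,s)=\frac{|e|}{(|e|+d(z,u)+s)^{Q+1}},\qquad\Phi(z,s)=\int_{\Pi(X)}k_e(z,s)\,d\mu(e).
\]
For $s>0$ the function $\Phi$ is finite, continuous and nonincreasing in $s$, and it tends to $0$ as $s\to\infty$. Let $\delta_0\equiv\infty$ and
\[
\delta_j(z)=\inf\{s>0:\Phi(z,s)\le j\eps\},\qquad j\ge1 .
\]
These functions are $1$-Lipschitz, because $\Phi(z',s+d(z,z'))\le\Phi(z,s)$. If $\delta_j(z)>0$, then $\Phi(z,\delta_j(z))=j\eps$.

Call a vertex $v$ {\it active} if $r(v)/L\le\delta_j(v)\le Lr(v)$ for some $j\ge1$. Join each active $v$ by an {\it edge} to every vertex $w\ne v$ with $r(v)/L\le r(w)\le Lr(v)$ and $d(v,w)\le Lr(v)$. By (5.2) the graph has bounded degree, and the length of an edge is comparable to $r(\cdot)$ at both its ends. We claim that for $s>0$
\[
\sum\{|e|^Q:\ e\text{ an edge with an end in }B(x,s),\ |e|\le s\}\le C's^Q. \tag{5.3}
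\]
We first show that
\[
\int_{B(x,s)}\big(\Phi(z,0)-\Phi(z,s)\big)\,dm(z)\le Cs^Q. \tag{5.4}
\]
For pairs in $B(x,2s)^2$ use $\int k_e(z,0)\,dm(z)\le C$. For pairs in $B(x,2^{i+1}s)^2\setminus B(x,2^is)^2$, $i\ge1$, use $k_e(z,0)-k_e(z,s)\le Cs(2^is)^{-Q-1}$. The bound $\mu(B(x,t)^2)\le Ct^Q$ then gives (5.4).

If $v$ is active with index $j$, then $\delta_j$ is comparable to $r(v)$ on $B(v,r(v)/2L)$. For a fixed $j$ these balls have overlap at most $C'$. So the sum in (5.3) is at most
\[
C'\int_{B(x,t)}\#\{j\ge1:0<\delta_j(z)\le t\}\,dm(z),\qquad t=C's .
\]
The integrand is at most $1+\eps^{-1}(\Phi(z,0)-\Phi(z,t))$. Hence (5.4) proves (5.3).

\step{Step 3. A Morrey inequality with edges.} We show that every Lipschitz $f$ on $X$ satisfies
\[
[f]^p\le C'\mathcal E(f),\qquad\mathcal E(f):=\int(\Lip f)^pdm+\sum_{\text{edges }e}|e|^Q|df(e)|^p. \tag{5.5}
\]
Since $[f]<\infty$, it suffices to prove that for $x\ne y$ and $r=d(x,y)$
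\[
r^{-\beta}|f(x)-f(y)|\le C'\mathcal E(f)^{1/p}+C(\theta^\beta+\eps^{1/p})[f], \tag{5.6}
\]
and then to take $\eps$ and $\theta$ small.

Suppose first that $\delta_j(x)$ or $\delta_j(y)$ lies in $[\theta r,r/\theta]$ for some $j$. Take $k$ with $\theta r/4<2^{-k}\le\theta r/2$, and vertices in $V_k$ within $2^{-k}$ of $x$ and of $y$. One of them is active and they are joined by an edge. This gives (5.6).

Otherwise there is $j\ge0$ with $\delta_j(x)>r/\theta$ and $\delta_{j+1}(x)<\theta r$. Then $\delta_{j+1}(y)\le2r$, and so $\delta_{j+1}(y)<\theta r$ as well. For $0<h<\theta r$ put $\delta=\max(\delta_{j+1},h)$; note that $\delta\le2$. Form $\tilde f=f_\delta$ as in Section 2C, taking for $v_i$ a vertex with $\rho_i/8<r(v_i)\le\rho_i/4$.

Call a point of $X^2$ {\it short} if it lies in some $B_i^2$, and {\it long} otherwise. All diagonal points are short. By (2.3) and Corollary 3.1,
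\[
\mathcal S:=\int_{\text{short}}|d\tilde f|^pd\mu\le C\sum_iD_i^p\rho_i^Q .
\]
If $\rho_i>h$, then $v_i$ is active. It is joined by an edge, of length at most $3\rho_i$, to each other vertex occurring in $D_i$. Each edge is used for boundedly many $i$. The terms with $\rho_i=h$ add up to at most $C\int\sup_{\Pi(B(z,Ch))}|df|^p\,dm(z)$. Consequently
\[
\limsup_{h\to0}\mathcal S\le C\mathcal E(f). \tag{5.7}
\]

Put $R=2\lambda r$, and let $\mathcal L$ be the set of long pairs in $B(x,R)^2$. Let $e\in\mathcal L$, $z\in B(x,3R)$ and $t=|e|+d(z,u)\le6R$. Then $\delta(z)\le\delta(u)+d(z,u)\le10t$, and hence
\[
k_e(z,\delta(z))-k_e(z,132R)\ge|e|\big((11t)^{-Q-1}-(22t)^{-Q-1}\big)\ge c\,k_e(z,0).
\]
For small $\theta$ we have $\delta(z)\le132R<\delta_j(z)$. So the left side is nonnegative for all pairs, and its $\mu$-integral is at most $(j+1)\eps-j\eps=\eps$. It follows that
\[
\int_{e\in\mathcal L,\ d(z,u)\le\lambda|e|}|e|^{-Q}d\mu(e)\le C\eps\quad(z\in B(x,3R)),\qquad\mu(\mathcal L)\le C\eps R^Q. \tag{5.8}
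\]
The second bound is obtained by integrating the first in $z$.

Let $\chi=(1-d(x,\cdot)/R)^+$ and $\mathcal I=\int_{\mathcal L}\chi(u)^Q|d\tilde f|^pd\mu$. This integral is finite. We split it in two parts.

If $\lambda|e|>R\chi(u)/2$, the integrand is at most $CR^{-Q}[\tilde f]^p$. By (5.8) and (2.3), these pairs contribute at most $C\eps[f]^p$.

If $\lambda|e|\le R\chi(u)/2$, then $B(u,\lambda|e|)\subset B(x,R)$, and $\chi\ge\chi(u)/2$ on this ball. Apply (5.1) to $\tilde f$, change the order of integration, and use the first bound in (5.8). These pairs contribute at most $C\eps(\mathcal I+\mathcal S)$.

For small $\eps$ we conclude that $\mathcal I\le\mathcal S+C\eps[f]^p$. Since $\chi\ge1/2$ on $B(x,\lambda r)$, one more application of (5.1) gives
\[
r^{Q-p}|\tilde f(x)-\tilde f(y)|^p\le C(\mathcal S+\mathcal I)\le C\mathcal S+C\eps[f]^p .
\]
At the points $x$ and $y$ we have $|f-\tilde f|\le C(\theta r)^\beta[f]$. Letting $h\to0$ and using (5.7), we obtain (5.6).

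\step{Step 4. We have $Q\ge1$.} Suppose that $Q<1$. A chain from $x$ to $y$ with steps at most $t\,d(x,y)$ contains $c/t$ points of $B(x,d(x,y))$ which are $t\,d(x,y)$-separated. By (1.1), $c/t\le Ct^{-Q}$, so $t$ is bounded below. Hence the infimum over chains of the longest step is an ultrametric equivalent to $d$. A compact ultrametric space embeds isometrically in Hilbert space, and (K) is invariant under bi-Lipschitz changes of distance. This contradicts Theorem 4.1, as $Q$ is not an integer.

\step{Step 5. Gluing.} Let $Y_0$ be a compact $Q$-regular space of diameter $1$ with a $1$-Poincar\'e inequality: a segment if $Q=1$, and a Laakso space \cite{La} if $Q>1$. Fix two of its points at distance $1$. For each edge $e$ take a copy $Y_e$ of $Y_0$, with distance multiplied by $|e|$ and measure by $|e|^Q$. Identify the two chosen points with the ends of $e$.

Let $Y$ be the resulting space, with the sum $m_Y$ of the measures and with the glued distance. For $z\in Y_e$ and $z'\in Y_{e'}$, $e\ne e'$, this distance is the minimum of $d(z,u)+d(u,u')+d(u',z')$ over the ends $u$ of $e$ and $u'$ of $e'$. The spaces $X$ and $Y_e$ lie in $Y$ isometrically. Only finitely many edges exceed a given length, so $Y$ is compact.

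We check that $Y$ is $Q$-regular. Every copy $Y_e$ which meets a ball of radius $s$ has an end in that ball, except possibly one copy containing the center. By (5.3), the copies with $|e|\le s$ contribute at most $C's^Q$ to the measure of the ball. By (5.2) and the bounded degree there are at most $C'$ others. Each of them, and $X$ itself, contributes at most $Cs^Q$. For the lower bound, let the center lie in $Y_e$. If $s\le2|e|$, use the regularity of $Y_e$. If $s>2|e|$, the ball contains a ball of $X$ of radius $s/2$.

Finally, let $f$ be Lipschitz on $Y$. By (2.4) in $Y_0$ and scaling,
\[
|e|^Q|df(e)|^p\le[f]_{Y_e}^p\le C\int_{Y_e}(\Lip f)^pdm_Y .
\]
Also $[f]_Y\le[f]_X+2\sup_e[f]_{Y_e}$. Together with (5.5), this gives $[f]_Y^p\le C'\int_Y(\Lip f)^pdm_Y$. Apply Lemma 2.2 to the measure $C'm_Y$ placed on the diagonal of $Y^2$. The resulting inequality (2.5) implies the $p$-Poincar\'e inequality. \qed

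\head{Remark 5.1.} Laakso spaces of non-integer dimension have property (K). So the necessity part of Theorem 4.1 does need a natural distance. For regular subsets of $\R^n$ the answer is the same for all $p\ge2$, $p>Q$. It is positive for Lipschitz graphs over cubes. It is negative for the Sierpi\'nski carpet and the four-corner Cantor set, where Theorem 4.2 applies.

\head{Remark 5.2.} The equivalences concern (K) and the class of admissible fields. Consider the weaker requirement that only the centered Kolmogorov fields satisfy the CLT in $H^o(d^\beta)$. For natural distances we have shown that it follows from uniform rectifiability and that it implies rectifiability. We have not determined its exact place between the two, and we have not treated measures which violate (1.1).

\end{document}
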